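\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\maj}{maj}
\DeclareMathOperator{\N}{N}
\newcommand{\fbm}{\hat\sigma^2_{\mathrm{FBM},f}}
\newcommand{\Risk}{\mathcal R}

\title{Estimating the MCMC variance at the Monte Carlo rate:\\
a central limit theorem for forked batch means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An MCMC average converges at rate $n^{-1/2}$, but the general-purpose estimators of its asymptotic variance come with slower rates. The rate $n^{-1/2}$ has required extra structure, such as identifiable regenerations, an exact coupling or a finite state space. We show that for a reversible sampler it is enough to restart the sampler from states already visited. The resulting \emph{forked batch means} estimator sees only values of the function of interest, and its extra simulation cost is an arbitrarily small fixed fraction of the run. It obeys a $\sqrt n$ central limit theorem, from any starting point, for every geometrically ergodic reversible chain and every function with four moments. This gives confidence intervals of length $O_P(n^{-1/2})$ for the MCMC variance. The theorem extends to polynomially mixing chains, and to non-reversible chains whose time reversal can be simulated. For bounded functions and mixing rate $k^{-\beta}$, we prove that the minimax error over all adaptive restarting schemes has order $n^{-1/2}$ if and only if $\beta>3$, and order $n^{-(\beta-1)/(\beta+1)}$ if $1<\beta<3$. Further lower bounds show that neither restarting nor time reversal can be dispensed with.
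\end{abstract}

\section{Introduction}

Let $K$ be a Markov kernel on a standard Borel space, with invariant distribution $\pi$, and let $f$ be a real function on that space. Markov chain Monte Carlo (MCMC) approximates $\mu=E_\pi f$ by $\bar f_n=n^{-1}\sum_{i=1}^n f(X_i)$, where $(X_i)_{i\ge0}$ is a chain with kernel $K$. Under standard conditions \cite{jones}, $\sqrt n(\bar f_n-\mu)$ is asymptotically normal with variance
\begin{equation}\label{sigma}
\sigma_f^2=\gamma_0+2\sum_{k\ge1}\gamma_k,\qquad \gamma_k=\cov_\pi\big(f(X_0),f(X_k)\big).
\end{equation}
Standard errors, effective sample sizes and stopping rules all depend on this \emph{MCMC variance}, so it matters how accurately it can be estimated. For independent draws the answer is classical: if $f$ has four moments, the sample variance obeys a central limit theorem (CLT) at rate $n^{-1/2}$.

Chakraborty, Bhattacharya and Khare \cite{cbk} sought the Markov chain counterpart of this fact. They studied the batch means estimator $\hat\sigma^2_{\mathrm{BM},f}$ with $a_n$ batches of size $b_n=n/a_n$. For a stationary, reversible, geometrically ergodic chain and a function with eight moments, they proved that
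\[
\sqrt{a_n}\,\big(\hat\sigma^2_{\mathrm{BM},f}-\sigma_f^2\big)\xrightarrow{d}\N(0,2\sigma_f^4)
\qquad\text{if } a_n\to\infty,\quad \sqrt{a_n}/b_n\to0 .
\]
Related theorems appear in \cite{sg,pb}. The last condition, which controls the bias, forces the resulting intervals to be longer than $n^{-1/3}$ in order. Other lag windows reduce the bias \cite{fj,vf}, and flat-top windows reach the rate $\sqrt{\log n/n}$ when correlations decay geometrically \cite{pr}. Reversibility has also been used to impose shape constraints on $(\gamma_k)$ \cite{geyer,bs}, but we know of no general $n^{-1/2}$ rate for those estimators. The obstacle is that an empirical sum of $b$ autocovariances has variance of order $b/n$, however small the true autocovariances are. The same growth of noise is a well known difficulty for Green--Kubo formulas in molecular dynamics \cite{pssv}.

The rate $n^{-1/2}$ is known when more structure is available. It holds on a finite state space \cite{apm}, and for the regenerative estimator \cite{gi}, whose use in MCMC requires an explicit minorization \cite{mty}. The closest result to ours is that of Douc, Jacob, Lee and Vats \cite{djlv}. They obtain a $\sqrt n$ CLT on general state spaces by solving the Poisson equation with pairs of chains that meet exactly. The user must supply a coupled kernel whose meeting time has enough moments.

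The purpose of this article is to show that the sampler itself suffices. We run it once, and at a sparse set of times we restart it repeatedly from the current state. These short side runs, which we call forks, measure distant autocovariances with an error that \emph{decreases} with the lag. The errors are then summable, and a $\sqrt n$ CLT follows (Theorem~\ref{thm:clt}). In the setting of \cite{cbk} it needs four moments, as in the independent case, and no knowledge of the spectral gap. To our knowledge this is the first estimator of $\sigma_f^2$ that attains the Monte Carlo rate on general state spaces while treating the sampler as a black box. We also determine when that rate is possible (Theorem~\ref{thm:minimax}). In particular, for polynomially mixing chains forking can beat every estimator based on a single run by a power of $n$.

Several ingredients are borrowed. Multiplying averages of conditionally independent replicates is the device behind the multilevel algorithm of L\"uscher and Weisz \cite{lw} in lattice gauge theory. Replicates from a common state are used to estimate the variance of a conditional mean in nested simulation \cite{sas} and in the nested $\widehat R$ diagnostic \cite{nested}. Forward and reversed runs from a common state go back to Besag and Clifford \cite{bc}. We telescope the flat-top windows of \cite{pr} and share the effort among levels, as in multilevel Monte Carlo \cite{giles}.

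Section~\ref{sec:main} defines the estimator, then states and proves the main results. Section~\ref{sec:illus} illustrates them on the two examples of \cite{cbk}. The lower bounds are proved in the Appendix.

\section{A Central Limit Theorem for the Forked Batch Means Estimator}\label{sec:main}

We begin with notation. Let $\|K^k\|$ be the norm of $K^k$ on the mean-zero functions in $L^2(\pi)$. Let $K^*$ be a time reversal of $K$, that is, a kernel with $\pi(dx)K(x,dx')=\pi(dx')K^*(x',dx)$. For a reversible chain we take $K^*=K$. For the stationary chain put
\[
\alpha(k)=\sup_{E,E'}\big|P(X_0\in E,\,X_k\in E')-\pi(E)\pi(E')\big| .
\]
By the Markov property this is the strong mixing coefficient between past and future \cite{bradley}. We consider two conditions, in which $A$ is a finite constant and $k\ge1$ is arbitrary.
\begin{itemize}
\item[(G)] $f\in L^4(\pi)$, and $\|K^k\|\le A\lambda^k$ for some $\lambda\in(0,1)$.
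\item[(P)] $f\in L^p(\pi)$ and $\alpha(k)\le Ak^{-\beta}$, where $4<p\le\infty$ and $\beta(1-4/p)>3$.
\end{itemize}
A geometrically ergodic reversible chain has $\|K\|<1$ \cite{rr}. It therefore satisfies (G) for every $f\in L^4(\pi)$.

In this section $b$ ranges over the powers $1,2,4,\dots$ of two. A \emph{window} of level $b$ is a sequence of $4b$ states, cut into four batches of size $b$. Given a centre $c\in\mathbb R$, let $S^{(1)},\dots,S^{(4)}$ be the sums of $f-c$ over these batches, and put
\[
U=S^{(1)},\qquad V=2S^{(3)}+S^{(4)} .
\]
The \emph{pivot} is the state in position $b+\lceil b/2\rceil$. It lies at least $b/2$ steps from every state that enters $U$ or $V$.

Fix $s>0$ and $\varepsilon\in(0,1]$, and set
\[
y_b=s\,b^{3/5},\qquad m_b=\lceil b^{4/3}\rceil,\qquad d_b=\lceil b^{5/2}/\varepsilon\rceil,\qquad
\psi_b(u)=\max\{-y_b,\min(u,y_b)\}.
\]
A \emph{fork} of level $b$ at a state $x$ consists of $m_b$ independent windows with pivot $x$. In each of them, the later positions are filled by running $K$ from $x$, and the earlier positions by independently running $K^*$ from $x$. If $(U^j,V^j)$, $j\le m_b$, are the resulting pairs, the fork returns
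\begin{equation}\label{W}
W=\Big(\frac1{m_b}\sum_{j=1}^{m_b}\psi_b(U^j)\Big)\Big(\frac1{m_b}\sum_{j=1}^{m_b}\psi_b(V^j)\Big).
\end{equation}

Now let $X_1,\dots,X_n$ be the main run. For $1\le k\le a_b:=\lfloor n/b\rfloor-3$, let $(U_{b,k},V_{b,k})$ be the pair of the window that starts at time $(k-1)b+1$, and put
\[
R_{b,k}=U_{b,k}V_{b,k}-\psi_b(U_{b,k})\,\psi_b(V_{b,k}).
\]
For $1\le l\le N_b:=\lfloor n/d_b\rfloor$, let $W_{b,l}$ be returned by a fork of level $b$ at $X_{ld_b}$. All forks are independent given the main run. Define
\begin{align*}
\hat G(c)&=\frac1{n-1}\sum_{i=1}^{n-1}\big(f(X_i)-c\big)\big(f(X_i)+2f(X_{i+1})-3c\big),\\
\hat D_b(c)&=\frac1{b\,a_b}\sum_{k=1}^{a_b}R_{b,k}+\frac1{b\,N_b}\sum_{l=1}^{N_b}W_{b,l}.
\end{align*}
The \emph{forked batch means estimator} with cutoff $B\ge1$ is
\begin{equation}\label{fbm}
\fbm=\hat G(\bar f_n)+\sum_{b\le B}\hat D_b(\bar f_n).
\end{equation}
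We assume that $n\ge8B$ and that $n\ge d_b$ for all $b\le B$; for our choices of $B$ this holds once $n$ is large. The number of transitions used by all the forks is at most
\begin{equation}\label{cost}
\sum_b 4b\,m_b\,\frac n{d_b}\le 8\varepsilon n\sum_b b^{-1/6}\le 74\,\varepsilon n .
\end{equation}

\begin{theorem}\label{thm:clt}
Let $K$ be Harris ergodic and let \emph{(G)} or \emph{(P)} hold. Fix any $s>0$ and $\varepsilon\in(0,1]$, and take $B=n^{1/4}$. Then there is $\omega^2<\infty$ such that, for every initial distribution,
\[
\sqrt n\,\big(\fbm-\sigma_f^2\big)\xrightarrow{d}\N(0,\omega^2).
\]
Suppose also that $\sigma_f^2>0$. Then $\omega^2>0$. Moreover, fix $Q\ge2$, compute the estimator on each of $Q$ consecutive stretches of length $n$, and let $\bar\sigma^2$ and $\hat v^2$ be the sample mean and sample variance of the $Q$ values. Then $\sqrt Q(\bar\sigma^2-\sigma_f^2)/\hat v$ converges to Student's $t_{Q-1}$ distribution. The resulting confidence intervals for $\sigma_f^2$ are asymptotically exact and have length $O_P(n^{-1/2})$.
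\end{theorem}

To discuss optimality we specify the competitors. A \emph{procedure with budget $n$} starts with one stored state $X_0\sim\pi$. At each of $n$ steps it selects a stored state $x$, and a draw from $K(x,\cdot)$ is added to the store. The procedure sees the value of $f$ at each stored state. Its selections and its final estimate $\hat\sigma^2$ may depend on everything seen so far and on its own random numbers. For a class $\mathcal C$ of pairs $(K,f)$ let
\[
\Risk_n(\mathcal C)=\inf\ \sup_{(K,f)\in\mathcal C}E\big|\hat\sigma^2-\sigma_f^2\big|,
\]
where the infimum is over all such procedures. We write $\Risk_n^{\rm run}$ when the newest state must always be selected, so that the data form a single run. We write $\Risk_n^*$ when each step may use either $K$ or $K^*$.

Fix $A>0$. Let $\mathcal C_\beta$ consist of the pairs with $|f|\le1$ and $K$ Harris ergodic, reversible and such that $\alpha(k)\le Ak^{-\beta}$ for all $k\ge 1$. Let $\mathcal N_\lambda$ consist of the pairs with $|f|\le1$ and $K$ Harris ergodic with $\|K\|\le\lambda$, reversible or not.

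\begin{theorem}\label{thm:minimax}
Let $\beta>1$ and $\lambda\in(0,1)$. The following hold as $n\to\infty$, with constants that depend only on $A$, $\beta$ and $\lambda$.
\begin{enumerate}
\item[(i)] We have
\[
\Risk_n(\mathcal C_\beta)\asymp
\begin{cases} n^{-1/2}, & \beta>3,\\ n^{-(\beta-1)/(\beta+1)}, & 1<\beta<3,\end{cases}
\qquad\qquad
\sqrt{\frac{\log n}{n}}\lesssim\Risk_n(\mathcal C_3)\lesssim\frac{\log n}{\sqrt n}.
\]
\item[(ii)] Without restarting, $\Risk_n^{\rm run}(\mathcal C_\beta)\gtrsim n^{-\beta/(2\beta+1)}$.
\item[(iii)] Without time reversal, $\Risk_n(\mathcal N_\lambda)\gtrsim\sqrt{\log n/n}$, whereas $\Risk_n^*(\mathcal N_\lambda)\lesssim n^{-1/2}$.
\end{enumerate}
\end{theorem}

Thus the Monte Carlo rate is attainable over $\mathcal C_\beta$ exactly when $\beta>3$. In that range, accuracy $\delta$ costs order $\delta^{-2}$ transitions with forks and at least order $\delta^{-2-1/\beta}$ without them. A polynomial gap persists for all $\beta>1+\sqrt2$.

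\begin{remark}[\textbf{Idea of the construction}]
Write $f_0=f-\mu$. In \cite{cbk} the identity $\gamma_2=\|Kf_0\|_2^2$ serves to bound the bias of batch means from below. We use its general form, $\gamma_{j+k}=\langle K^{*j}f_0,K^kf_0\rangle_\pi$, to estimate that bias. At long lags both factors are small, and a fork estimates each of them separately. A fork with $m$ windows costs $m$ times as much as one window, but divides the leading part of the variance by $m^2$. Forks are sparse, however, and would miss the rare long excursions of a slowly mixing chain. For this reason they handle only the clipped product, and the remainder $R_{b,k}$ is averaged along the whole run.
\end{remark}

\begin{remark}[\textbf{Discussion of assumptions}]
Reversibility is used only to simulate $K^*$. A deterministic scan Gibbs sampler, or any composition of reversible updates, is reversed by performing the updates in the opposite order. Every geometrically ergodic chain has exponentially decaying $\alpha(k)$ \cite{jones}, so it satisfies (P) whenever $f\in L^p(\pi)$ for some $p>4$.

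The CLT in \cite[Theorem 17]{djlv} assumes a coupling whose meeting time, from two independent stationary states, has a finite moment of order $\beta>3$, together with $p>4\beta/(\beta-3)$. These assumptions imply (P). So whenever $K^*$ can be simulated, Theorem~\ref{thm:clt} covers the same chains and functions without the coupling.
\end{remark}

\begin{remark}[\textbf{Tuning and limitations}]
The design in Theorem~\ref{thm:clt} does not depend on $A$, $\lambda$, $\beta$ or $p$. The choice of $s$ and $\varepsilon$ affects $\omega^2$ but not the rate, and we have not tried to minimize $\omega^2$. Under geometric mixing the gain over flat-top windows is a factor $\sqrt{\log n}$, and we make no claim about moderate run lengths. For $\beta\le3$, the upper bound in Theorem~\ref{thm:minimax}(i) uses knowledge of $\beta$, and at $\beta=3$ our two bounds differ by a factor $\sqrt{\log n}$.
\end{remark}

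We prepare the proofs with three lemmas, in all of which the chain is stationary. Besides (G) and (P), they cover the slowly mixing case
\begin{itemize}
\item[(S)] $|f|\le1$ and $\alpha(k)\le Ak^{-\beta}$, where $1<\beta\le3$.
\end{itemize}
Under (G) put $p=4$, $r=3.1$ and $\beta=116$, noting that $\alpha(k)\le\|K^k\|\le Ck^{-116}$. Under (P) put $r=\min\{\beta(1-4/p),\,3.1\}$. Under (S) put $p=\infty$ and $r=\beta$. When $r\le2$ we take $s=0$. Then $\psi_b=0$, no forks are run, and the fork terms and the requirement $n\ge d_b$ are dropped. When $r>2$ we take $s>0$. Constants $C$ depend only on $A,\lambda,\beta,p,s,\varepsilon$ and an upper bound for $\|f\|_p$.

We use two known inequalities. First, if $Z$ is a function of $(X_i)_{i\le t}$ and $Z'$ is a function of $(X_i)_{i\ge t+k}$ with $k\ge1$, then
\begin{equation}\label{cov}
|\cov(Z,Z')|\le Ck^{-r}\,\|Z\|_{p/2}\,\|Z'\|_{p/2}.
\end{equation}
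Under (P) and (S) this is Davydov's inequality \cite{davydov}. Under (G) it follows by replacing $Z$ and $Z'$ with $E(Z\mid X_t)$ and $E(Z'\mid X_{t+k})$, which leaves the covariance unchanged. In particular $|\gamma_k|\le Ck^{-r}$. Hence the sums $S_j=\sum_{i=1}^j(f(X_i)-\mu)$ satisfy $ES_j^2\le v_j:=\sum_{i,i'\le j}|\gamma_{|i-i'|}|\le Cj$ and $ES_j^2/j\to\sigma_f^2$.

Second, let $\kappa=(\beta+1)p/(\beta+p)$, read as $\beta+1$ if $p=\infty$. Rio's Fuk--Nagaev inequality \cite[Theorem 6.2 and (6.19)]{rio} applies to centred sequences that are bounded in $L^p$ and have $\alpha(k)=O(k^{-\beta})$. For $q\ge1$ and $x>0$ it gives
\[
P(|S_j|\ge4x)\le4\big(1+x^2/(qv_j)\big)^{-q/2}+Cjq^{-1}(q/x)^\kappa .
\]
Consequently
\begin{equation}\label{fn}
P(|S_j|\ge x)\le C_q\big\{(\sqrt j/x)^q+jx^{-\kappa}\big\}.
\end{equation}
Here $\kappa=3.9$ under (G), $\kappa>4$ under (P), and $\kappa=r+1$ under (S).

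From now on $U,V,R,W$ are computed with the centre $c=\mu$ unless stated otherwise. Put $G=\gamma_0+2\gamma_1$ and $D_b=E(UV)/b$, where $(U,V)$ comes from a stationary window of level $b$.

\begin{lemma}\label{lem:bias}
We have $E\hat G(\mu)=G$, $E\hat D_b(\mu)=D_b$ and
$\big|G+\sum_{b\le B}D_b-\sigma_f^2\big|\le CB^{1-r}$.
\end{lemma}

\begin{proof}
The first identity is clear. Given its pivot, the two sides of a stationary window are independent chains with kernels $K^*$ and $K$. So in a fork at a state with law $\pi$, every pair $(U^j,V^{j'})$ has the law of $(U,V)$, whether or not $j=j'$. Thus $EW=E\psi_b(U)\psi_b(V)$, which gives the second identity.

Let $w(t)=\min\{1,(2-t)_+\}$ and $F_b=\gamma_0+2\sum_{k\ge1}w(k/b)\gamma_k$. Then $F_1=G$ and $F_b\to\sigma_f^2$. Counting pairs of indices gives
\[
b^{-1}E\big(S^{(1)}S^{(1+\ell)}\big)=\sum_{k\ge1}(1-|k/b-\ell|)_+\,\gamma_k,\qquad \ell=2,3 .
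\]
Also $2(1-|t-2|)_++(1-|t-3|)_+=2w(t/2)-2w(t)$ for $t\ge0$. Therefore $D_b=F_{2b}-F_b$, and $\sigma_f^2=G+\sum_bD_b$. Finally $|D_b|\le2\sum_{b<k<4b}|\gamma_k|\le Cb^{1-r}$, and we sum over $b>B$.
\end{proof}

The second lemma is the main step. For $r>3$ it shows that the noise of a level decreases with $b$.

\begin{lemma}\label{lem:var}
We have $\var\hat G(\mu)\le C/n$, and $\var\hat D_b(\mu)\le Cb^{3-r}/n$ for all $b\le B$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{cov}. For the second, drop the subscript from $\psi_b,y_b,m_b,d_b$.

\emph{Step 1: tails.} Let $t_b=E(U^2;|U|>y)+E(V^2;|V|>y)$. We claim that
\begin{equation}\label{tail}
t_b\le Cb^{3-r},\qquad\text{and also}\quad t_b\le Cb^{2/5}\ \text{ if } r>2 .
\end{equation}
If $r\le2$, then $t_b\le Cb\le Cb^{3-r}$. If $r>2$, note that $P(|V|>x)\le2P(|S_b|>x/3)$. Integrating \eqref{fn} with $q=22$ gives
\[
t_b\le C\big\{y^2(\sqrt b/y)^{22}+by^{2-\kappa}\big\}\le C\big\{b^{-1}+b^{(11-3\kappa)/5}\big\}.
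\]
Under (G) and (P) the last exponent is at most $-0.14<3-r$. Under (S) it equals $(8-3r)/5$, which is at most $\min\{3-r,2/5\}$ for $2<r\le3$. This proves \eqref{tail}.

\emph{Step 2: the main run.} The remainder $R=UV-\psi(U)\psi(V)$ satisfies $|R|\le|UV|$, and it vanishes unless $|U|>y$ or $|V|>y$. The variables $U$ and $V$ are more than $b$ steps apart, and $\|U\|_p,\|V\|_p\le Cb$. By \eqref{cov} and \eqref{tail},
\[
ER^2\le E\big(U^21_{\{|U|>y\}}V^2\big)+E\big(U^2V^21_{\{|V|>y\}}\big)\le Cb\,t_b+Cb^{-r}b^4\le Cb^{4-r}.
\]
This also bounds $|\cov(R_{b,k},R_{b,k+\ell})|$ for $\ell\le4$. For $\ell\ge5$ the two windows are more than $(\ell-4)b$ steps apart. Since $\|R\|_{p/2}\le Cb^2$, the covariance is then at most $C(\ell-4)^{-r}b^{4-r}$ in absolute value. As $a_b\ge n/(2b)$,
\[
\var\Big(\frac1{ba_b}\sum_kR_{b,k}\Big)\le\frac{Cb^{4-r}}{b^2a_b}\le\frac{Cb^{3-r}}n .
\]
This completes the proof when $r\le2$.

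\emph{Step 3: the forks.} Let $r>2$. Let $g_1,g_2$ be the conditional means of $\psi(U),\psi(V)$ given the pivot, and let $h_1,h_2$ be the conditional second moments. The two factors in \eqref{W} are conditionally independent, so
\begin{equation}\label{W2}
E(W^2\mid\text{pivot})\le\Big(g_1^2+\frac{h_1}m\Big)\Big(g_2^2+\frac{h_2}m\Big)\le g_1^4+g_2^4+\frac{h_1^2+h_2^2}{m^2}.
\end{equation}
If $Z$ is a bounded function of $U$ alone or of $V$ alone, and $\phi=E(Z\mid\text{pivot})$, then \eqref{cov} gives $\var\phi=\cov(\phi,Z)\le Cb^{-r}\|Z\|_\infty^2$. Hence
\begin{equation}\label{gh}
\var g_i\le Cy^2b^{-r},\qquad \var h_i\le Cy^4b^{-r},\qquad i=1,2.
\end{equation}
Since $EU=EV=0$, we have $|Eg_i|\le t_b/y$. By \eqref{tail}, $(t_b/y)^4\le Cb^{3-r}b^{6/5}b^{-12/5}$. Using also $|g_i|\le y$ and $Eh_i\le Cb$, we obtain
\begin{equation}\label{g4}
Eg_i^4\le8(Eg_i)^4+32y^2\var g_i\le Cb^{12/5-r},\qquad Eh_i^2\le Cb^2 .
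\end{equation}
As $r\le3.1$, \eqref{W2} now yields $EW^2\le C(b^{12/5-r}+b^{-2/3})\le Cb^{5/2-r}$.

Distinct forks are independent given the main run, with conditional means $(g_1g_2)(X_{ld})$. So for $\ell\ge1$, \eqref{cov} and $d\ge b$ give
\[
|\cov(W_{b,l},W_{b,l+\ell})|\le Cy^4(\ell d)^{-r}\le C\ell^{-r}b^{5/2-r}.
\]
Since $N_b\ge n/(2d)$ and $d\le Cb^{5/2}$,
\[
\var\Big(\frac1{bN_b}\sum_lW_{b,l}\Big)\le\frac{Cb^{5/2-r}\,d}{b^2n}\le\frac{Cb^{3-r}}n .\qedhere
\]
\end{proof}

The third lemma shows that little is lost by not knowing $\mu$.

\begin{lemma}\label{lem:centre}
We have $E\big|\fbm-\hat G(\mu)-\sum_{b\le B}\hat D_b(\mu)\big|\le CB^{37/20}/n$.
\end{lemma}

\begin{proof}
Let $\Delta=\bar f_n-\mu$. Moving the centre to $\mu+z$ replaces $(U,V)$ by $(U-bz,V-3bz)$. Write $\hat D_b(\mu+z)=L_b(z)+M_b(z)$, where
\[
L_b(z)=\frac1{ba_b}\sum_k(U_{b,k}-bz)(V_{b,k}-3bz).
\]
Let $\bar U_b$ and $\bar V_b$ be the averages of $U_{b,k}$ and $V_{b,k}$ over $k$. Then
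\begin{equation}\label{L}
L_b(z)-L_b(0)=-z(3\bar U_b+\bar V_b)+3bz^2,\qquad \|\bar U_b\|_2+\|\bar V_b\|_2\le Cb/\sqrt n .
\end{equation}
Since $\|\Delta\|_2\le C/\sqrt n$, we get $E|L_b(\Delta)-L_b(0)|\le Cb/n$. The same expansion gives $E|\hat G(\bar f_n)-\hat G(\mu)|\le C/n$.

The term $M_b(z)$ vanishes if $s=0$. Otherwise it is the difference of two averages of the function $(u,v)\mapsto b^{-1}\psi_b(u-bz)\psi_b(v-3bz)$. One average is over all pairs $(U^j,V^{j'})$ within the forks, and the other is over the windows of the main run. So $M_b$ is Lipschitz. Except at finitely many $z$, its derivative is the difference $M_b'(z)$ of the same two averages of
\[
-1_{\{|u-bz|<y_b\}}\,\psi_b(v-3bz)-3\,\psi_b(u-bz)\,1_{\{|v-3bz|<y_b\}} .
\]
This function is bounded by $4y_b$. All the pairs have the same law, so $EM_b'(z)=0$ for each $z$. By \eqref{cov} and the conditional independence of the forks,
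\[
EM_b'(z)^2\le Cy_b^2\big(a_b^{-1}+N_b^{-1}\big)\le Cb^{37/10}/n .
\]
Next, \eqref{fn} with $j=n$ and $q=\kappa>2$ gives $P(\sqrt n|\Delta|\ge x)\le Cx^{-\kappa}$. Hence $\int_{\mathbb R}P(|\Delta|\ge|z|)^{1/2}dz\le C/\sqrt n$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
E|M_b(\Delta)-M_b(0)|\le\int_{\mathbb R}E\big(|M_b'(z)|\,1_{\{|\Delta|\ge|z|\}}\big)\,dz\le\frac{Cb^{37/20}}n .
\]
Summing over the powers of two $b\le B$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Here $r>3$.

\emph{Step 1: the stationary chain.} For $1\le J\le B$ put
\[
T_{n,J}=\sqrt n\Big\{\hat G(\mu)-G+\sum_{b\le J}\big(\hat D_b(\mu)-D_b\big)\Big\}.
\]
With $B=n^{1/4}$, both $B^{1-r}$ and $B^{37/20}/n$ are $o(n^{-1/2})$. So Lemmas~\ref{lem:bias} and \ref{lem:centre} give $\sqrt n(\fbm-\sigma_f^2)=T_{n,B}+o_P(1)$. Lemma~\ref{lem:var} and Minkowski's inequality give
\begin{equation}\label{cauchy}
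\|T_{n,J'}-T_{n,J}\|_2\le CJ^{-(r-3)/2},\qquad J\le J'\le B .
\end{equation}

Fix $J$, and let $H$ be a common multiple of all $b$ and $d_b$ with $b\le J$. Put $I_i=\{(i-1)H+1,\dots,iH\}$, $Y_t=f(X_t)-\mu$ and
\[
\xi_i=\sum_{t\in I_i}Y_t(Y_t+2Y_{t+1})+\sum_{b\le J}\Big\{\sum_{k:\,kb\in I_i}R_{b,k}+\frac{d_b}b\sum_{l:\,ld_b\in I_i}W_{b,l}\Big\}.
\]
Then $T_{n,J}$ differs from $n^{-1/2}\sum_{i\le n/H}(\xi_i-E\xi_i)$ by $O(n^{-1/2})$ in $L^2$. Indeed, the two sums differ only in boundedly many end terms and by factors $1+O(1/n)$ in the weights.

Realize each fork as a function of its pivot and of its own uniform random variable, independent of everything else. Then $(\xi_i)$ is stationary and lies in $L^{p/2}$. Each $\xi_i$ depends only on the states with times in $I_i\cup\dots\cup I_{i+3}$ and on uniform variables that no other $\xi_{i'}$ uses. Conditioning on the main run shows that these uniform variables do not increase the mixing coefficients.

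Under (P), the strong mixing coefficients of $(\xi_i)$ therefore satisfy $\sum_k\alpha_\xi(k)^{1-4/p}<\infty$. Under (G), its maximal correlation coefficients decay geometrically. These are the hypotheses of Ibragimov's CLTs for stationary sequences in $L^{p/2}$ \cite{ib62} and in $L^2$ \cite{ib75}, respectively. Hence $\omega_J=\lim_n\|T_{n,J}\|_2$ exists and $T_{n,J}\xrightarrow{d}\N(0,\omega_J^2)$, where $\omega_J=0$ is allowed. By \eqref{cauchy}, $\omega_J$ converges to a finite $\omega$. By \eqref{cauchy} and \cite[Theorem 3.2]{bill}, $T_{n,B}\xrightarrow{d}\N(0,\omega^2)$.

\emph{Step 2: positivity of $\omega$.} Let $\sigma_f^2>0$. For independent variables, the variance of the product is at least the product of the variances. Conditioning on the main run therefore gives, for every $b$,
\[
\omega^2\ge\frac{d_b}{b^2}\,E\var(W_{b,1}\mid\text{pivot})\ge\frac{d_b}{b^2m_b^2}\,E\big\{(h_1-g_1^2)(h_2-g_2^2)\big\},
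\]
in the notation of Lemma~\ref{lem:var}. Let $b\to\infty$. We have $EU^2/b\to\sigma_f^2$. Also $EV^2/b\to5\sigma_f^2$, because $2E(S^{(3)}S^{(4)})=ES_{2b}^2-2ES_b^2=o(b)$. By \eqref{tail}, clipping changes these second moments by $o(1)$. By \eqref{gh} and \eqref{g4}, $\var h_i\to0$ and $Eg_i^4\to0$. So $(h_1-g_1^2)(h_2-g_2^2)/b^2$, which is nonnegative, tends to $5\sigma_f^4$ in probability. Its expectation is thus positive for large $b$, and $\omega>0$.

\emph{Step 3: an arbitrary start.} By Harris ergodicity the law of $X_k$ tends to $\pi$ in total variation. So $(X_i)$ can be coupled with a stationary chain $(X_i')$ in such a way that $X_i=X_i'$ for all $i>\tau$, where $\tau<\infty$ almost surely \cite{goldstein}. This coupling is used only in the proof. Drive the forks of both chains by the same uniform variables.

The two sample means differ by $O_P(1/n)$. By \eqref{L}, its analogue for $\hat G$, and the bound $|M_b'|\le8y_b$, recentring the stationary estimator at $c=\bar f_n$ changes it by $O_P(B/n)$. It remains to compare the two estimators at this common centre.

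Only finitely many forks have pivot times at most $\tau$. They contribute $O_P(1/n)$ to the difference, and so does $\hat G$. At each level at most $\tau$ windows of the main runs differ, and each has weight at most $2/n$. For such a window,
\[
|R-R'|\le2\big(|U-U'|\,|V|+|U'|\,|V-V'|\big).
\]
Here $|U-U'|$ and $|V-V'|$ are at most $Z=2\sum_{i\le\tau}|f(X_i)-f(X_i')|$. Moreover $|U'|$ and $|V|$ are at most $Z+2\sum_{i\le\tau+4B}|f(X_i')-c|$, which is $O_P(B)$ by the ergodic theorem. The two estimators therefore differ by $O_P(B\log n/n)=o_P(n^{-1/2})$.

\emph{Step 4: several stretches.} Fix $t\in\mathbb R$. Let $\varphi_n(x)$ be the characteristic function at $t$ of $\sqrt n(\fbm-\sigma_f^2)$ when $X_0=x$. By Step 3, $\varphi_n(x)\to e^{-t^2\omega^2/2}$ for every $x$. For fixed $j\ge1$ the law of $X_{jn}$ tends to $\pi$ in total variation, so $\varphi_n(X_{jn})\to e^{-t^2\omega^2/2}$ in $L^1$. Conditioning successively on the earlier stretches shows that the $Q$ normalized errors converge jointly to independent $\N(0,\omega^2)$ variables. The remaining assertions follow from the continuous mapping theorem.
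\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For a stationary main run of length $n$, the three lemmas give
\begin{equation}\label{risk}
E\big|\fbm-\sigma_f^2\big|\le C\Big\{n^{-1/2}\sum_{b\le B}b^{(3-r)/2}+B^{1-r}+\frac{B^{37/20}}n\Big\}.
\end{equation}
The constant is uniform over each class considered. Take $\varepsilon=1/74$, and $s=1$ if $r>2$. By \eqref{cost} the total budget is at most $2n$, and this factor two does not affect the rates.

Condition (P) holds on $\mathcal C_\beta$ for $\beta>3$, and (G) holds on $\mathcal N_\lambda$. In both cases $B=n^{1/4}$ makes \eqref{risk} of order $n^{-1/2}$. For $\beta\le3$ we use (S) and $B=n^{1/(\beta+1)}$. Then
\[
n^{-1/2}B^{(3-\beta)/2}=B^{1-\beta}=B^2/n=n^{-(\beta-1)/(\beta+1)} .
\]
The sum in \eqref{risk} is $O(B^{(3-\beta)/2})$ if $\beta<3$ and $O(\log n)$ if $\beta=3$. This proves all the upper bounds. The lower bounds are Propositions~\ref{prop:all}, \ref{prop:run} and \ref{prop:forward}.
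\end{proof}

\section{Illustration}\label{sec:illus}

We revisit the two examples of \cite{cbk}. The discussion is analytic, and no simulations are reported.

\subsection{Toy example: a normal Gibbs sampler}

Let $X_{i+1}=X_i/2+\N(0,3/8)$ and $f(x)=x$. Then $\gamma_k=2^{-k-1}$ and $\sigma_f^2=3/2$. Summing geometric series gives $G=1$ and
\[
D_b=b^{-1}(1-2^{-b})^2\,(2^{1-b}+2^{-2b}).
\]
The decomposition in Lemma~\ref{lem:bias} reads $3/2=1+0.3125+0.1582+0.0283+0.0010+\cdots$.

To isolate the effect of forking, take $c=0$, omit the clipping, and use $m$ windows per fork. Given the pivot $x$, the means of $U$ and $V$ are $O(2^{-b/2})\,x$. Their conditional variances do not depend on $x$ and are asymptotic to $3b/2$ and $15b/2$. If $m$ grows at most polynomially in $b$, it follows that
\[
\var(W/b)\times(\text{cost of the fork})\sim\frac{45}{4m^2}\times4bm=\frac{45\,b}m .
\]
The case $m=1$ is an ordinary stretch of the chain, and its noise per unit of work grows linearly in $b$. With $m=m_b$ it decreases like $45\,b^{-1/3}$.

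\subsection{Gibbs samplers for the Bayesian lasso}

The marginal chain of the regression coefficients and the error variance in the two-block sampler of \cite{rskz} is reversible and geometrically ergodic. Theorem~\ref{thm:clt} applies to every function of these parameters with a finite fourth posterior moment, and the forks call the existing sampler unchanged. The original three-block sampler is also geometrically ergodic \cite{kh}. It is covered by (P) for functions with a finite moment of some order above four, with the backward half of each window simulated by the opposite scan.

\appendix
\section{Proofs of the Lower Bounds used in Theorem~\ref{thm:minimax}}

Each proof uses Le Cam's two-point method \cite[Chapter 2]{tsy}. Suppose that two pairs $(K,f)$ have MCMC variances differing by $\Delta$. Suppose also that the Kullback--Leibler or $\chi^2$ divergence between the two laws of the observations is at most one. The total variation distance is then at most $1/\sqrt2$, so any estimate has mean absolute error at least $\Delta/8$ under one of the pairs.

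All chains below are finite, irreducible and aperiodic, and $n$ is large. Other notation is local to each proof.

\begin{proposition}\label{prop:all}
For $\beta>1$ and $B=\lfloor n^{1/(\beta+1)}\rfloor$, we have $\Risk_n(\mathcal C_\beta)\gtrsim\big(n^{-1}\sum_{j=2}^Bj^{2-\beta}\big)^{1/2}$. This bound has order $n^{-1/2}$, $\sqrt{\log n/n}$ or $n^{-(\beta-1)/(\beta+1)}$ according as $\beta>3$, $\beta=3$ or $\beta<3$.
\end{proposition}

\begin{proof}
We use an independence Metropolis sampler with rare sticky states, similar in spirit to the chains of \cite{dmr}. The states are $(j,e)$ with $1\le j\le B$ and $e\in\{-1,0,1\}$, and $f(j,e)=e$. Put $\nu_j=c_0j^{-\beta-2}$ for $2\le j\le B$ and $\nu_1=1-\sum_{j\ge2}\nu_j$. For small $c_0>0$ we have $\nu_1>0$ and $Z:=\sum_jj\nu_j\in[1,2]$.

Given $\eta_j\in[0,1/2]$, let $p_j$ be the symmetric law on $\{-1,0,1\}$ with total mass $(1+\eta_j)/2$ on $\pm1$. From $(j,e)$, propose $j'\sim\nu$ and $e'\sim p_{j'}$, and accept with probability $\min(1,j'/j)$. The chain is reversible with respect to $\pi_jp_j(e)$, where $\pi_j=j\nu_j/Z$. The overall acceptance probability $u_j$ does not depend on $\eta$ and lies in $[1/j,2/j]$.

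To bound $\alpha(k)$, start two copies independently from stationarity, and drive them by the same proposals and acceptance uniforms. When the copy with the larger first coordinate $j$ accepts, so does the other, and they merge. Until then every proposal has $j'<j$, so the other copy stays at or below $j$. Hence, for small $c_0$,
\[
\alpha(k)\le2\sum_{j\ge2}\pi_j(1-1/j)^k\le2c_0\sum_{j\ge2}j^{-\beta-1}e^{-k/j}\le Ak^{-\beta}.
\]

By the symmetry of $p_j$ we have $E_\pi f=0$ and $K^kf(j,e)=(1-u_j)^ke$. Therefore
\[
\sigma_f^2=\sum_j\pi_j\,\frac{1+\eta_j}2\Big(\frac2{u_j}-1\Big),\qquad\text{where}\quad\frac2{u_j}-1\ge\frac1{u_j}\ge\frac j2 .
\]
Let $H=\sum_{j=2}^Bj^4\nu_j$. Compare $\eta=0$ with the choice $\eta_1=0$ and $\eta_j=c_1j^2/\sqrt{nH}$ for $j\ge2$. Since $H\gtrsim B^{3-\beta}$ and $B^{\beta+1}\le n$, we have $\eta_j\le1/2$ for a small constant $c_1\le1/2$. The two variances differ by at least
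\[
\frac18\sum_jj^2\nu_j\eta_j=\frac{c_1}8\sqrt{H/n}.
\]

Whichever states a procedure selects, its observations are a fixed function of the initial state, $n$ independent proposals, and random numbers whose law does not depend on $\eta$. The divergence between the two versions of $p_j$ is at most $\eta_j^2$, and $\pi_j\le n\nu_j$. So the total Kullback--Leibler divergence is at most $\sum_j(\pi_j+n\nu_j)\eta_j^2\le2c_1^2\le1$.
\end{proof}

\begin{proposition}\label{prop:run}
For $\beta>1$, we have $\Risk_n^{\rm run}(\mathcal C_\beta)\gtrsim n^{-\beta/(2\beta+1)}$.
\end{proposition}

\begin{proof}
Let $b=\lceil n^{1/(2\beta+1)}\rceil$ and $\delta=c_0b^{-\beta}$, with $c_0\le1/2$. Let $\nu$ be the law on $\{-1,0,1\}$ with $\nu(1)=\nu(-1)=\delta/2$. At each step a hidden chain $Z_i$ is redrawn from $\nu$ with probability $1/b$, and otherwise stays put. Given $(Z_i)$, draw independent signs $e_i$ with means $\theta Z_i$. Then $X_i=(Z_i,e_i)$ is a reversible Markov chain. Put $f(X_i)=e_i$.

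For $k\ge1$, the covariance of an event determined by $X_0$ and an event determined by $X_k$ equals $(1-1/b)^k\cov_\nu(\phi,\phi')$, for some $[0,1]$-valued functions $\phi,\phi'$. Any such function has $\nu$-variance at most $\delta$. So $\alpha(k)\le\delta e^{-k/b}\le Ak^{-\beta}$ for small $c_0$.

We compare $\theta=0$ with $\theta^2=1/(2b)$. Since $\gamma_0=1$ and $\gamma_k=\theta^2\delta(1-1/b)^k$ for $k\ge1$, the two variances differ by $\delta(b-1)/b\ge\delta/2$.

Under $\theta=0$ the observations $e_0,\dots,e_n$ are independent fair signs. The likelihood ratio is the average of $\prod_i(1+\theta Z_ie_i)$ over the hidden chain. With $Z'$ an independent copy of $Z$, this gives
\[
1+\chi^2=E\prod_{i=0}^n(1+\theta^2Z_iZ_i')=\langle1,T^{n+1}1\rangle,\qquad T=\mathsf P^{1/2}(1+v)\mathsf P^{1/2}.
\]
Here $\mathsf P$ is the transition operator of $(Z,Z')$ on $L^2(\nu\otimes\nu)$, and $v(z,z')=\theta^2zz'$ acts by multiplication. The operator $\mathsf P$ is self-adjoint and nonnegative, with norm $1-1/b$ on mean-zero functions. The function $v$ has mean zero, $|v|\le\theta^2$ and $\|v\|_2=\theta^2\delta$. So if $\phi$ is a unit vector whose mean-zero part has norm $x$, then
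\[
0\le\langle\phi,T\phi\rangle\le1-\frac{x^2}b+2\theta^2\delta x+\theta^2x^2=1+\frac{2\delta x-x^2}{2b}\le1+\frac{\delta^2}{2b}.
\]
Thus $1+\chi^2\le\exp\{(n+1)\delta^2/(2b)\}\le e^{c_0^2}\le2$, and the risk is at least $\delta/16$.
\end{proof}

\begin{proposition}\label{prop:forward}
For $\lambda\in(0,1)$, we have $\Risk_n(\mathcal N_\lambda)\gtrsim\sqrt{\log n/n}$.
\end{proposition}

\begin{proof}
Let $\rho=\lambda/2$, and let $L$ be the largest odd integer with $(2/\rho)^L\le n^{1/4}$, so that $L\asymp\log n$. A state is an array $x=(x_w)$ of signs, indexed by the words $w$ of length $0\le|w|\le L$ in the alphabet $\{-1,1\}$. Put $f(x)=x_\varnothing$. Write $\maj(w)$ for the sign of the sum of the last $L$ letters of $w$. Given $x$, with $e=x_\varnothing$, the next state $x'$ has independent coordinates with means
\[
Ex'_w=\rho\,x_{ew}\quad(|w|<L),\qquad\qquad Ex'_w=\theta\maj(w)\quad(|w|=L),
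\]
where $ew$ denotes concatenation. Call this kernel $K_\theta$, and put $\tau=\theta\rho^L$. We compare $\tau=0$ with $\tau=1/(4\sqrt n)$. In the second case $\theta2^L\to0$.

\emph{Step 1: the stationary law.} For a word $h$ of length $L$, let $\Lambda_h$ be the product law with $Ex_w=\theta\rho^{L-|w|}\maj(hw)$. Suppose that $x\sim\Lambda_h$. Then $x_\varnothing$ has mean $\tau\maj(h)$. Given $x_\varnothing=e$, the next state has law $\Lambda_{h'}$, where $h'$ consists of the last $L$ letters of $he$.

Let $(e_t)$ be the stationary sequence in which, independently at each time, $e_t$ is a fresh fair sign with probability $1-\tau$ and equals $M_t=\maj(e_{t-L}\cdots e_{t-1})$ otherwise. Let $\nu$ be the law of $L$ consecutive terms. By the previous paragraph, $\pi=\sum_h\nu(h)\Lambda_h$ is invariant, and under it $(f(X_t))$ has the law of $(e_t)$.

\emph{Step 2: the operator norm.} For $\theta=0$ the law $\pi$ is uniform. The array $(x_{ew})_{|w|<L}$ is then also uniform. The next state is obtained from it by applying independent noise of correlation $\rho$ to each coordinate and appending independent fair signs. This noise multiplies a Walsh function of degree $k$ by $\rho^k$, so $\|K_0\|\le\rho$.

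The stationary law of $(X_0,X_1)$ under $\theta$ has a density, relative to its law under $0$, lying between $(1-\theta)^{3\cdot2^L}$ and $(1+\theta)^{3\cdot2^L}$. Both bounds tend to one. For any stationary chain,
\[
1-\|K\|=\inf_{\phi,\phi'}\frac{E\{\phi(X_0)-\phi'(X_1)\}^2}{\var\phi(X_0)+\var\phi'(X_1)} .
\]
Passing from $0$ to $\theta$ changes the numerator and the denominator by factors $1+o(1)$, uniformly in $\phi,\phi'$. Hence $\|K_\theta\|\le\rho+o(1)\le\lambda$.

\emph{Step 3: the variance.} By symmetry $Ee_0=0$, and $\gamma_k=\tau E(e_0M_k)$ for $k\ge1$. Any $L$ given times are all fresh with probability at least $1-L\tau$. Hence, with $\zeta_i$ independent fair signs,
\[
\sum_{k=1}^LE(e_0M_k)=E|\zeta_1+\dots+\zeta_L|+O(L^2\tau).
\]
For $k>L$, consider the event that some $L$ consecutive times in $\{1,\dots,k-1\}$ are all fresh. The product of its indicator with $M_k$ depends only on the randomness after time $0$, so it is independent of $e_0$. This gives $|E(e_0M_k)|\le(L\tau)^{\lfloor(k-1)/L\rfloor}$, and the sum of these bounds over $k>L$ is $O(L^2\tau)$. Therefore
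\[
\sigma_f^2=1+2\tau E|\zeta_1+\dots+\zeta_L|+O(L^2\tau^2).
\]
The two variances thus differ by order $\tau\sqrt L\asymp\sqrt{\log n/n}$.

\emph{Step 4: the divergence.} Generate $X_0$ by drawing $h\sim\nu$ and then $X_0\sim\Lambda_h$, and reveal $h$ to the procedure. Since $2^L\nu(h)\le(1+\tau)^L$, this contributes at most $L\tau$ to the Kullback--Leibler divergence. The value $f(X_0)$ then contributes at most $\tau^2$.

Now condition on $h$, on the procedure's random numbers, and on all the signs it has seen. These determine the genealogy of the stored states, including the parent of the state about to be drawn. Call a coordinate of one of these states a \emph{source} if it belongs to $X_0$ or if its word has length $L$. Every other coordinate $x'_w$ is a noisy copy of exactly one coordinate $x_{ew}$ of the parent state, and $e$ has been observed. The coordinates therefore form a known forest with one source in each tree.

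The joint probability of all the coordinates is the product of the source laws and of the factors $(1+\rho x_{ew}x'_w)/2$ along the edges. So their conditional law is that of independent noisy copying on this fixed forest, conditioned on the observed leaves. The parameter $\theta$ enters only through the source laws.

Let the sign about to be observed be at distance $\ell\ge1$ from its source. The word of that source has length $\ell$. Its prior mean is therefore $m=\pm\theta\rho^{L-\ell}$ under $\theta$, and zero under $0$. If its conditional mean under $0$ is $m_0$, then by Bayes' rule its conditional mean under $\theta$ is $(m_0+m)/(1+m_0m)$. These two means differ by at most $2|m|$.

Conditionally, the coordinates on the path from the source to the new sign form a Markov chain whose transitions do not depend on $\theta$. Each transition has the form
\[
E(z'\mid z)=\frac{a+\rho z}{1+a\rho z},
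\]
where $a\in[-1,1]$ accounts for the observed descendants of $z'$. As a function of $z\in\{-1,1\}$, this is affine with slope $\rho(1-a^2)/(1-a^2\rho^2)\in[0,\rho]$. This is the familiar contraction for Ising models on trees; compare \cite{bkmp}.

The two conditional means of the new sign therefore differ by at most $2|m|\rho^\ell=2\tau$. Under $0$ its mean lies in $[-\rho,\rho]$, so the conditional Kullback--Leibler divergence is at most $4\tau^2/(1-\rho^2)\le16\tau^2/3$. By the chain rule the total divergence is at most $L\tau+\tau^2+16n\tau^2/3=1/3+o(1)$. The two-point bound and Step 3 complete the proof.
\end{proof}

\end{document}
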